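# Multiplex matched filters without random restarts: tight relaxations with three stationary points for correlated Erdős–Rényi layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiplex matched filter of Pantazis et al. looks for a noisy $m$-vertex template in an $n$-vertex background by restarting Frank–Wolfe on an indefinite relaxation with many local optima. We show that centering and a ridge term remove the need for restarts in correlated Erdős–Rényi multiplexes. Suppose the edge score obeys mild size bounds and its signal-to-noise ratio exceeds a constant times $\sqrt{n/m}$. Then, with high probability, the relaxation has exactly three stationary points, and its global maximizer is the true matching. A seedless algorithm reaches that matching in $O(\log n)$ gradient and Frank–Wolfe steps. For equal orders and density $1/2$, a related relaxation needs only two independent layers at a small constant noise level. Deriving two layers from one gives exact recovery at small constant noise for a single Gaussian or density-$1/2$ graph.

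***Keywords—*** Multiplex graphs, graph matching, matched filters, nonconvex optimization, Frank–Wolfe

## 1 Introduction and Background

A multiplex network records several kinds of relation on one vertex set. Pantazis, Sussman, Park, Li, Priebe and Lyzinski [1], extending [2], proposed a matched filter for locating a noisy multiplex template in a larger background. It relaxes a quadratic matching objective to a polytope and runs M-FAQ, a multiplex form of the Frank–Wolfe method of [3], from many random starting points.

The theorems of [1] say that the discrete optimum is correct. They do not say that an efficient algorithm finds it, and [1] leaves the theory of continuous multiplex relaxations open. The difficulty is familiar from one layer [4]. The convex relaxation can be solved but has the wrong optimum, whereas the indefinite relaxation has the right optimum but traps local search.

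We show that several channels allow a relaxation that is both *tight*, meaning that its maximizer is the true matching, and solvable by local search. All results are for the random model of Section 1.2.

- **Templates (Theorem 1).** For an admissible edge score with signal at least $C\sqrt{n/m}$, the relaxation has three stationary points: the true matching, a saddle at the barycenter, and one shallow local maximum. A reflection through the barycenter escapes the last.
- **Weak channels (Corollaries 1 and 2).** For independent layers with correlations $\rho_i$, an additive score works when $\sum\rho_i^2\ge Cn/m$, under density conditions that permit logarithmic degrees. At density $1/2$ and $m\ge C\log n$, a nonlinear score needs only $\sum\rho_i^2\ge C\log(en/m)$.
- **Two channels (Theorem 2).** For $m=n$, two independent layers of density $1/2$ suffice at small constant noise.
- **One channel (Corollary 3 and Theorem 3).** The method exactly matches a single Gaussian or density-$1/2$ graph at small constant noise. In the unweighted case we use a final rounding step and do not claim tightness.

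**Notation:** We write $\langle X,Y\rangle=\operatorname{tr}X^TY$, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants. "With high probability" (whp) refers to $n\to\infty$, and all other parameters may depend on $n$.

### 1.1 Relaxations of (multiplex) graph matching

For $m\le n$ let

$$\mathcal D=\{X\in\mathbb R^{m\times n}:X\ge0,\ X\mathbf 1=\mathbf 1,\ X^T\mathbf 1\le\mathbf 1\},\qquad X_0=\mathbf 1\mathbf 1^T/n.$$

The vertices of $\mathcal D$ are the *matchings*, the matrices of injections $[m]\to[n]$, and $X_0$ is their barycenter. A point $X$ is *stationary* for $f$ if $\langle\nabla f(X),X'-X\rangle\le0$ for all $X'\in\mathcal D$. Every local maximum is stationary.

Given template layers $A_i$ and background layers $B_i$, $i\in[c]$, M-FAQ seeks to maximize

$$\sum_{i=1}^c\operatorname{tr}(A_iXB_iX^T)\quad\text{over }\mathcal D.\tag{1}$$

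For one layer, convex relaxation recovers isomorphisms of suitably generic graphs [5]. In the Gaussian model, however, its solution is far from the true permutation once the noise exceeds order $n^{-1/2}$; see [6, 7]. Regularized spectral relaxations are known to tolerate inverse polylogarithmic noise [8]. The analysis of projected power iteration in [9] requires an informative starting point.

Constant noise has been reached with vertex signatures, tree statistics and iterative refinement [10–13]. Several of these methods tolerate more noise in one layer than ours does. We know of no published result that determines all stationary points of a tight graph matching relaxation at constant noise.

Several ingredients are borrowed. Interpolation between convex and concave objectives, and shifts by $\|X\|_F^2$, appear in [14, 15]. The leading eigenvector of a pairwise affinity matrix is used in [16], and grouping vertices by degree in [17]. The generalized concavity of quadratic forms with one positive eigenvalue is classical [18]. Our spectral estimates are relatives of those for quantum expanders [19–21], and the trace comparison in Lemma 2 follows an idea of [20, 22].

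### 1.2 The error model

Each pair $e$ of template vertices has a type $x_e\in\{0,1\}^c$, which lists the layers containing it. Each background pair $e'$ likewise has a type $y_{e'}$.

Fix a law $\nu$ on pairs of types and an unknown injection $\pi:[m]\to[n]$, with matrix $P$. The pairs $(x_e,y_{\pi(e)})$ are independent with law $\nu$. The remaining background types are drawn independently from the second marginal of $\nu$. We write $\nu_0$ for the product of the two marginals.

The layers may depend on each other. The model therefore includes both the MS and the ME model of [1], when the sources are Erdős–Rényi, the error rates are homogeneous, and every layer contains every vertex.

**Remark 1.** Extra channels alone do not repair (1). Take independent layers with uniform $\pm1$ entries and correlation $\rho>0$, with $m=n$ even and $P=I$. As $c\to\infty$, (1) divided by $c\rho$ tends to

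$$(\operatorname{tr}X)^2+\operatorname{tr}X^2-2\sum_uX_{uu}^2.$$

At an involution $Q$ without fixed points, the gradient of this limit is $2Q$. So all $(n-1)!!$ such involutions are eventually strict local maxima.

## 2 A Matched Filter without Restarts

Our objectives have the form

$$f(X)=F(X-X_0),\qquad F(Y)=\langle Y,MY\rangle,$$

where $M$ is a self-adjoint operator on $\mathbb R^{m\times n}$ built from the data. Let $V$ be the span of $\mathcal D-X_0$. It consists of the matrices with zero row sums, and also zero column sums if $m=n$. The set $\mathcal D-X_0$ contains the Frobenius ball of radius $n^{-2}$ in $V$.

> **Algorithm 1.** Input: $M$, a bound $\Lambda\ge\|M\|$, and a number of steps $t$.
>
> 1. Draw a standard Gaussian $Y\in V$. Repeat $t$ times the gradient step $Y\leftarrow Y+\Lambda^{-1}\operatorname{proj}_V(MY)$. Rescale so that $\|Y\|_F=n^{-2}$.
> 2. From each of $X_0+Y$ and $X_0-Y$, take $t$ Frank–Wolfe steps, stopping early at a stationary point. A step from $X$ finds a matching $Q$ maximizing $\langle\nabla f(X),Q\rangle$ and moves to the best point of the segment $[X,Q]$.
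> 3. Output the endpoint with the larger value of $f$.

Step 2 is the M-FAQ iteration applied to $f$. Each iteration uses $O(1)$ applications of $M$ and one linear assignment. We assume exact arithmetic.

### 2.1 Three stationary points

Put $R=P-X_0$ and fix $\kappa\in(0,1]$. The analysis rests on two deterministic conditions.

**(A)** $F(R)\ge\kappa\Lambda m$, and $F(Y)<\dfrac{\Lambda}{\kappa m}\langle P,Y\rangle^2$ for every $Y\ne0$.

**(B)** $(MR)_{u,\pi(u)}-(MR)_{uv}\ge\kappa\Lambda$ for all $u$ and all $v\ne\pi(u)$.

Condition (A) makes $F$ negative on the hyperplane orthogonal to $P$, so that $F$ has just one positive eigenvalue. Condition (B) says that the gradient at $P$ favors the correct entry in every row. Define

$$\mathcal D_\pm=\{X\in\mathcal D:f(X)>0,\ \pm\langle P,X-X_0\rangle>0\}.$$

**Proposition 1.** *Assume (A), with $n$ large in terms of $\kappa$.*

1. *The function $f$ has exactly three stationary points on $\mathcal D$: the saddle $X_0$, and the unique maximizers $X_+$ and $X_-$ of $f$ on $\mathcal D_+$ and $\mathcal D_-$.*
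2. *We have $f(X_-)<f(P)/(\kappa n)^2$, so $X_+$ is the unique global maximizer.*
3. *The map $X\mapsto X_0-(X-X_0)/n$ sends $\mathcal D_-$ into $\mathcal D_+$.*
4. *If (B) also holds, then $X_+=P$.*

**Proposition 2.** *Assume (A), with $n$ large in terms of $\kappa$. Run Algorithm 1 with $t=\lceil C_\kappa\log n\rceil$, where $C_\kappa$ depends only on $\kappa$. With probability $1-O(1/n)$ its output $X$ lies in $\mathcal D_+$ and satisfies $f(X)\ge0.99f(P)$. If (B) also holds, then on the same event the output is $P$.*

The proofs are in Appendices A.1 and A.2. Since (A) forces $\|M\|\ge\kappa\Lambda$, any estimate of $\|M\|$ that is at most twice too large can serve as $\Lambda$, with $\kappa^2/2$ in place of $\kappa$.

### 2.2 Templates in a larger background

A *score* is a real function $k(x,y)$ of two types. We call it *admissible* if, for $(x,y)\sim\nu_0$, it is centered and normalized,

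$$\mathbb E[k\mid x]=\mathbb E[k\mid y]=0,\qquad \mathbb Ek^2\le1,$$

and it obeys the size bounds

$$|k|\le\frac{\sqrt{mn}}{\log n},\quad \mathbb E[k^2\mid x]\le\frac m{\log n},\quad \mathbb E[k^2\mid y]\le\frac n{\log n},\quad \operatorname{Var}_\nu k\le\frac n{\log n}.$$

Its *signal* is $\mu=\mathbb E_\nu k$. Define

$$(TY)_{uv}=\sum_{u'\ne u,\ v'\ne v}k(x_{uu'},y_{vv'})\,Y_{u'v'},\qquad F(Y)=\langle Y,TY\rangle-\lambda\|Y\|_F^2.\tag{2}$$

The ridge term $\lambda\|X-X_0\|_F^2$ is constant on matchings, so it changes the relaxation without changing the discrete problem.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\log n\le m\le n$, let $k$ be admissible, and suppose that*

$$C_0\sqrt{mn}\le\lambda\le\mu m/2.$$

*Then whp the form (2) satisfies (A) and (B) with $\Lambda=2\mu m$ and $\kappa=1/16$. Consequently, whp $f$ has exactly three stationary points, its unique global maximizer is $P$, and Algorithm 1 outputs $P$ after $O(\log n)$ steps.*

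The choice $\lambda=C_0\sqrt{mn}$ works whenever $\mu\ge2C_0\sqrt{n/m}$, and it does not depend on $\mu$. Below this order, no ridge weight can keep $P$ stationary while leaving only one positive eigenvalue.

**Proposition 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\log n\le m\le n$, and let $k$ be admissible with $\mathbb E_{\nu_0}k^2=1$ and $|\mu|\le c_0\sqrt{n/m}$. Then whp, for every $\lambda$ at which $P$ is stationary, the form (2) has at least $c_0mn$ positive eigenvalues on $V$.*

Both results are proved in Appendices A.3 and A.4.

By Cauchy–Schwarz, $\mu^2\le\chi^2(\nu\|\nu_0)$, with equality for the standardized likelihood ratio. When that score is admissible, the threshold for our method is therefore $\chi^2(\nu\|\nu_0)\asymp n/m$.

#### 2.2.1 Weighting good and bad channels

Suppose now that the $c$ pairs of layers are independent. Let $a_i(x)$ and $b_i(y)$ be the standardized edge indicators of layer $i$. Write $\rho_i$ for their correlation, and $A_i,B_i$ for the corresponding matrices with zero diagonal.

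For a unit vector $w$, the additive score $k=\sum_iw_ia_ib_i$ gives $TY=\sum_iw_iA_iYB_i$. Then $f$ is a weighted form of (1), with the row and column means of each $B_i$ removed, minus a ridge term.

**Corollary 1.** *Let the layers be independent with all densities in $[p_0,1-p_0]$, where $mp_0\ge\log n$ and $p_0\sqrt{mn}\ge\sqrt c\log n$. If*

$$\sum_iw_i\rho_i\ge2C_0\sqrt{n/m},$$

*then the conclusions of Theorem 1 hold for the additive score with $\lambda=C_0\sqrt{mn}$.*

Indeed, $|a_i|,|b_i|\le p_0^{-1/2}$. Hence $|k|\le\sqrt c/p_0$, and the other three quantities in the size bounds are at most $1/p_0$.

The weights $w\propto\rho$ maximize the signal and give the condition $\sum\rho_i^2\ge4C_0^2n/m$. Equal weights need no knowledge of the correlations. If $c_1$ channels have correlation $\rho$, another $c_2$ have correlation $-\rho$, and the rest have none, equal weights succeed when

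$$(c_1-c_2)\rho\ge2C_0\sqrt{cn/m}.$$

This is an algorithmic counterpart of Theorem 1 of [1], whose condition for exhaustive search has roughly $\log n$ in place of $n$.

#### 2.2.2 Logarithmically many channels

Thresholding the agreement across layers, before summing over edges, reduces the dependence on $n/m$ exponentially.

**Corollary 2.** *Let the layers be independent with density $1/2$, and put $\theta=\sum\rho_i^2$. If $m\ge C\log n$ and*

$$\sqrt\theta\ge\sqrt{2\log(n/m)}+C,$$

*then the conclusions of Theorem 1 hold for the threshold score below, with $\lambda=C_0\sqrt{mn}$.*

To see this, put $S=\theta^{-1/2}\sum\rho_ia_ib_i$ and $q=m/(16C_0^2n)$. Let $\phi$ equal $0$ below a threshold $\tau$ and $1$ above it. Choose $\tau$ and $\phi(\tau)\in[0,1]$ so that $\mathbb E_{\nu_0}\phi(S)=q$, and set

$$k=(\phi(S)-q)/\sqrt q.$$

Under $\nu_0$, the products $a_ib_i$ are independent uniform signs, even given $x$ or given $y$. Since $|k|\le q^{-1/2}$, the score is admissible when $m\ge16C_0^2\log n$.

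Hoeffding's inequality gives $\tau\le\sqrt{2\log(1/q)}$. Under $\nu$, the sum $S$ has mean $\sqrt\theta\ge\tau+2$ and variance at most one. Thus $\mathbb E_\nu\phi(S)\ge3/4$, and $\mu\ge2C_0\sqrt{n/m}$.

In this model $\chi^2=\prod(1+\rho_i^2)-1\le e^\theta$. So no score can meet the hypothesis of Theorem 1 with $\theta<\log(n/m)$.

### 2.3 Two channels suffice

With independent layers of density $1/2$, Theorem 1 requires their number to exceed a constant. A different relaxation needs only two. Let $m=n$, code edges by $+1$ and non-edges by $-1$ with zero diagonal, and put

$$F(Y)=\lambda_0n\|Y\|_F^2-\sum_{i=1}^2\|A_iY-YB_i\|_F^2.\tag{3}$$

On matchings, $f$ is again the centered form of (1), up to a positive factor and an additive constant.

**Theorem 2.** *There are absolute constants $\lambda_0,\varepsilon_0>0$ with the following property. Let $m=n$ and $c=2$, let all four graphs have density $1/2$, and let $A_1$ and $A_2$ be independent. Suppose aligned entries of $A_i$ and $B_i$ disagree with probability at most $\varepsilon_0$. Then whp (3) satisfies (A) and (B) with $\Lambda=73n$ and an absolute constant $\kappa$. Consequently, whp $f$ has exactly three stationary points, its unique global maximizer is $P$, and Algorithm 1 outputs $P$ after $O(\log n)$ steps.*

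The proof is in Appendices A.5 and A.6. The errors in the two layers may be dependent.

The second layer is essential to the mechanism. With one layer, the eigenvalues of the form are $\lambda_0n-(\alpha_j-\beta_l)^2$, where $\alpha_j$ and $\beta_l$ run over the spectra of $A_1$ and $B_1$. For any fixed $\lambda_0>0$, order $n^2$ of these are positive.

#### 2.3.1 Two channels from one

A standard Gaussian weight $g$ yields two independent uniform signs, $\operatorname{sgn}g$ and $\operatorname{sgn}(|g|-g_*)$, where $g_*$ is the median of $|g|$. For two correlated weights, the disagreement probabilities tend to zero as the correlation tends to one.

**Corollary 3.** *There is an absolute constant $\rho_0<1$ such that, for two $n\times n$ correlated Gaussian Wigner matrices with correlation at least $\rho_0$, the conclusions of Theorem 2 hold for these derived layers.*

An unweighted graph supplies an extra layer through its degrees. For signed adjacency matrices $A$ and $B$, and the standard normal distribution function $\Phi$, put $A_2=A$, $B_2=B$ and

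$$A_1=\sqrt n\operatorname{diag}\big(\Phi(A\mathbf 1/\sqrt n)\big),\qquad B_1=\sqrt n\operatorname{diag}\big(\Phi(B\mathbf 1/\sqrt n)\big).$$

**Theorem 3.** *Let $m=n$ and $c=1$, with density $1/2$ and disagreement probability at most $\varepsilon_0$. Then whp the form (3) for these layers satisfies (A), with the constants of Theorem 2, so $f$ has exactly three stationary points. Whp the output $X$ of Algorithm 1 after $O(\log n)$ steps satisfies $\langle P,X\rangle\ge0.99n$, and*

$$\pi(u)=\arg\max_v\,(AXB)_{uv}\quad\text{for every }u.$$

## 3 Discussion

In [1], extra channels help by making the true alignment statistically identifiable. They also have a computational effect: they separate one direction from the rest of the spectrum of the matching objective. A ridge term can then make all the other directions concave while the true matching stays optimal.

We have not optimized the constants or run experiments. The model assumes independent, identically distributed vertex pairs, and centering a score requires the marginal type frequencies. Conditions (A) and (B) are deterministic, however, and could be checked for heterogeneous networks or for layers with different vertex sets.

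Proposition 3 limits only the mechanism used here. It does not show that spurious maxima exist below the threshold, and the exact point at which local search fails remains open. Another natural question is whether Theorem 2 extends to sparse layers.

## References

[1] K. Pantazis, D. L. Sussman, Y. Park, Z. Li, C. E. Priebe, V. Lyzinski. Multiplex graph matching matched filters. arXiv:1908.02572.

[2] D. L. Sussman, Y. Park, C. E. Priebe, V. Lyzinski. Matched filters for noisy induced subgraph detection. *IEEE TPAMI*, 2020.

[3] J. T. Vogelstein et al. Fast approximate quadratic programming for graph matching. *PLoS ONE*, 2015.

[4] V. Lyzinski, D. E. Fishkind, M. Fiori, J. T. Vogelstein, C. E. Priebe, G. Sapiro. Graph matching: relax at your own risk. *IEEE TPAMI*, 2016.

[5] Y. Aflalo, A. Bronstein, R. Kimmel. On convex relaxation of graph isomorphism. *PNAS*, 2015.

[6] S. M. Varma, I. Waldspurger, L. Massoulié. Graph alignment via Birkhoff relaxation. 2025.

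[7] L. Massoulié, S. M. Varma, L. Vassaux, I. Waldspurger. Phase transition in convex relaxations for graph alignment. arXiv:2606.15581.

[8] Z. Fan, C. Mao, Y. Wu, J. Xu. Spectral graph matching and regularized quadratic relaxations I, II. *Found. Comput. Math.*, 2023.

[9] E. Araya, G. Braun, H. Tyagi. Seeded graph matching for the correlated Gaussian Wigner model via the projected power method. *JMLR*, 2024.

[10] C. Mao, M. Rudelson, K. Tikhomirov. Exact matching of random graphs with constant correlation. *Probab. Theory Related Fields*, 2023.

[11] C. Mao, Y. Wu, J. Xu, S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. *STOC*, 2023.

[12] J. Ding, Z. Li. A polynomial-time iterative algorithm for random graph matching with nonvanishing correlation. *Math. Oper. Res.*, 2025.

[13] J. Cheng, Z. Wang, L. Ying. Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing. arXiv:2611.02281.

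[14] M. Zaslavskiy, F. Bach, J.-P. Vert. A path following algorithm for the graph matching problem. *IEEE TPAMI*, 2009.

[15] N. Dym, H. Maron, Y. Lipman. DS++: a flexible, scalable and provably tight relaxation for matching problems. *ACM Trans. Graph.*, 2017.

[16] M. Leordeanu, M. Hebert. A spectral technique for correspondence problems using pairwise constraints. *ICCV*, 2005.

[17] C. Mao, M. Rudelson, K. Tikhomirov. Random graph matching with improved noise robustness. *COLT*, 2021.

[18] R. W. Cottle, J. A. Ferland. Matrix-theoretic criteria for the quasi-convexity and pseudo-convexity of quadratic functions. *Linear Algebra Appl.*, 1972.

[19] M. B. Hastings. Random unitaries give quantum expanders. arXiv:0706.0556.

[20] G. Pisier. Quantum expanders and geometry of operator spaces. arXiv:1209.2059.

[21] C. Lancien, P. Youssef. A note on quantum expanders. arXiv:2302.07772.

[22] U. Haagerup, S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. *Doc. Math.*, 1999.

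[23] A. S. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Appendix

Relabel the background so that $\pi(u)=u$. Put $p=\lceil\log n\rceil$, and let $Z_e$ be the adjacency matrix of the single edge $e$, in the dimension required. We use standard symmetrization, Bernstein and Gaussian concentration inequalities from [24].

We also use [23, Corollary 3.12]. Let $W$ be a symmetric $d\times d$ matrix whose upper entries are independent, symmetrically distributed, bounded by $K$, and of variance at most $s^2$. Then

$$\mathbb P\big(\|W\|\ge\tfrac52s\sqrt d+r\big)\le d\,e^{-r^2/(CK^2)}\qquad(r\ge0).\tag{4}$$

### A.1 Proof of Proposition 1

Suppose $F(Y)$ and $F(Y')$ are positive, and $\langle P,Y\rangle$ and $\langle P,Y'\rangle$ have the same sign. Choose $a>0$ with $\langle P,Y-aY'\rangle=0$. By (A), $F(Y-aY')\le0$, so $2a\langle MY,Y'\rangle\ge F(Y)+a^2F(Y')$. This gives the reverse Cauchy–Schwarz inequality

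$$\langle MY,Y'\rangle\ge\sqrt{F(Y)F(Y')},\tag{5}$$

which is strict unless $Y=aY'$.

On $V$, the form $F$ is negative definite on a hyperplane and positive at $R$. It therefore has one positive eigenvalue on $V$, and all the others are negative. In particular, $X_0$ is a saddle.

Let $X=X_0+Y$ be stationary, with $Y\ne0$. Then

$$F(Y)\ge\max_{X'\in\mathcal D}\langle MY,X'-X_0\rangle\ge n^{-2}\|\operatorname{proj}_VMY\|_F>0.$$

So $X$ lies in $\mathcal D_+$ or $\mathcal D_-$. For $X_0+Y'$ in the same set, stationarity and (5) give

$$F(Y)\ge\langle MY,Y'\rangle\ge\sqrt{F(Y)F(Y')}.$$

Hence $F(Y')\le F(Y)$, with equality only if $Y'=Y$. Each of $\mathcal D_\pm$ thus contains at most one stationary point, which is its unique maximizer.

For existence, maximize $f$ on the compact set $\{X\in\mathcal D:\pm\langle P,X-X_0\rangle\ge0\}$. The maximum is positive, because this set contains $X_0\pm\epsilon R$ for small $\epsilon>0$. It is therefore attained in $\mathcal D_\pm$, which is relatively open in $\mathcal D$, and so at a stationary point. This proves part 1.

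On $\mathcal D_-$ we have $-m/n\le\langle P,X-X_0\rangle<0$. So (A) gives $f(X)<\Lambda m/(\kappa n^2)\le f(P)/(\kappa n)^2$, which is part 2.

The matrix $X_0-(X-X_0)/n$ is nonnegative with unit row sums. Its column sums equal one if $m=n$, and are at most $m/n+m/n^2\le1$ otherwise. Part 3 follows by homogeneity.

Finally, each row of $X\in\mathcal D$ contributes at most $2(1-X_{uu})$ to $\|X-P\|_F^2$. Thus (B) gives

$$\langle MR,P-X\rangle\ge\kappa\Lambda\sum_u(1-X_{uu})\ge\frac{\kappa\Lambda}2\|X-P\|_F^2.\tag{6}$$

So $P$ is stationary. Since $P\in\mathcal D_+$, part 4 follows. ∎

### A.2 Proof of Proposition 2

**The gradient steps.** The positive eigenvalue of $F$ on $V$ is at least $F(R)/m\ge\kappa\Lambda$, and the others lie in $[-\Lambda,0)$. With probability $1-O(1/n)$, the initial Gaussian has norm at most $n^2$ and a component of size at least $1/n$ along the top eigenvector.

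Each step multiplies that component by at least $1+\kappa$ and enlarges no other component. After rescaling, therefore, $F(Y)\ge\kappa\Lambda n^{-4}/2$. One starting point lies in each of $\mathcal D_\pm$.

**The Frank–Wolfe steps.** At a nonstationary $X$, the restriction of $f$ to $[X,Q]$ is a quadratic with positive initial slope. It increases all the way to its maximizer. Hence each run stays in its own set $\mathcal D_\pm$. By Proposition 1(2), it suffices to follow the run in $\mathcal D_+$.

Write $X=X_0+Y$ and $z=s^2=f(X)/f(P)$, with $s>0$. Since $f(P)\le\Lambda m$, initially $z\ge\kappa n^{-5}/2$. By (5) and the choice of $Q$,

$$\langle MY,Q-X\rangle\ge\langle MY,R-Y\rangle\ge f(P)\,s(1-s).$$

So for every $\tau\in[0,1]$ the next value $z'$ satisfies

$$z'\ge z+2\tau s(1-s)-\tau^2\,\frac{\Lambda\|Q-X\|_F^2}{f(P)}.\tag{7}$$

Since $\|Q-X\|_F^2\le2m$, the last fraction is at most $2/\kappa$. For $s\le1$, the choice $\tau=\kappa s(1-s)/2$ gives $z'\ge z+\kappa z(1-s)^2/2$. Thus $z\ge0.99$ after $O_\kappa(\log n)$ steps.

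**Finite termination.** Assume (B), so that $s\le1$. Combining (5) and (6) gives

$$\|X-P\|_F^2\le\frac{2f(P)(1-s)}{\kappa\Lambda}.\tag{8}$$

Applying (6) to $Q$ gives

$$0\le\langle MY,Q-P\rangle\le-\frac{\kappa\Lambda}2\|Q-P\|_F^2+\Lambda\|X-P\|_F\|Q-P\|_F,$$

and therefore

$$\|Q-P\|_F\le\frac2\kappa\|X-P\|_F.\tag{9}$$

By (8) and (9), the fraction in (7) is at most $18(1-s)/\kappa^3$. Taking $\tau=\kappa^3s/18$ yields

$$z'\ge z+\kappa^3z(1-z)/36.$$

After $O_\kappa(\log n)$ steps we have $1-s\le n^{-2}$. Then (8) and (9) give $\|Q-P\|_F<1$. Hence $Q=P$, and the line search returns $P$. ∎

### A.3 Proof of Theorem 1

**Lemma 1.** *Let $\log n\le m\le n$ and let $k$ be admissible. There is an absolute constant $C_1$ such that whp*

$$TY=\mu\langle P,Y\rangle P+NY,\qquad\|N\|\le C_1\sqrt{mn}.$$

*Proof.* Write $T=\sum_{e,e'}k(x_e,y_{e'})\,Z_e\otimes Z_{e'}$.

**Aligned terms.** The terms with $e=e'$ act on the off-diagonal entries of $Y$ as a weighted transposition, of norm at most $\max|k|$. They act on the diagonal by the matrix with off-diagonal entries $k(x_{uu'},y_{uu'})$.

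That matrix has mean $\mu(\mathbf 1\mathbf 1^T-I)$. By matrix Bernstein, whp it differs from its mean in norm by at most

$$C\sqrt{m\operatorname{Var}_\nu(k)\log n}+C\max|k|\log n\le C'\sqrt{mn}.$$

Since $|\mu|\le\sqrt{mn}$, it remains to bound the sum $U$ of the terms with $e\ne e'$.

**Decoupling.** Let $\mathcal I$ be a uniformly random set of pairs. Then $U$ is four times the average, over $\mathcal I$, of the sum restricted to $e\in\mathcal I$ and $e'\notin\mathcal I$. For fixed $\mathcal I$, all the types in that sum are independent.

The score is centered in each argument, so we may symmetrize in $e$ and then in $e'$, losing a factor of two each time. Jensen's inequality in the new signs then lets us restore the missing terms. Thus $\mathbb E\|U\|^{2p}\le16^{2p}\,\mathbb E\|U'\|^{2p}$, where

$$U'=\sum_{e,e'}\epsilon_e\epsilon'_{e'}\,k(x_e,y'_{e'})\,Z_e\otimes Z_{e'}.$$

Here $y'$ is an independent copy of $y$, and all the signs are independent and uniform.

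**Moments.** Expand $\mathbb E\operatorname{tr}(U')^{2p}$ over pairs of closed walks of length $2p$, one on $[m]$ and one on $[n]$. Let their successive edges be $e_j$ and $e'_j$. A term vanishes unless each walk uses each of its edges an even number of times.

Suppose the two walks use $a$ and $b$ distinct edges. Form a bipartite multigraph whose nodes are these $a+b$ edges, with a link $e_je'_j$ for every $j$. All its degrees are even, so it splits into cycles of even length. Color the links of each cycle alternately. Each color has $p$ links and covers every node.

Put $K_1^2=m/\log n$ and $K_2^2=n/\log n$. Within one color, a minimal set of links covering all nodes is a disjoint union of stars.

A star with $r$ links has $\mathbb E\prod k^2\le K_1^{2(r-1)}$ if its center is a template edge, and at most $K_2^{2(r-1)}$ otherwise. Different stars are independent. Each remaining link contributes at most $\max k^2\le K_1^2K_2^2$. So for each color,

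$$\mathbb E\prod k^2\le K_1^{2(p-a)}K_2^{2(p-b)}.$$

By Cauchy–Schwarz, the same quantity bounds the original term.

This bound factorizes over the two walks. Let $W_1$ and $W_2$ be symmetric matrices of orders $m$ and $n$ with zero diagonal. Let the upper entries of $W_i$ be independent, equal to each of $\pm K_i$ with probability $1/(2K_i^2)$, and zero otherwise. Their $2r$-th moments are $K_i^{2r-2}$, so

$$\mathbb E\operatorname{tr}(U')^{2p}\le\mathbb E\operatorname{tr}W_1^{2p}\cdot\mathbb E\operatorname{tr}W_2^{2p}\le mn\,(C\sqrt{mn})^{2p}.$$

The last step integrates (4), using $K_1^2p\le2m$ and $K_2^2p\le2n$. Since $(mn)^{1/(2p)}\le e$, Markov's inequality finishes the proof. ∎

Now let $M=T-\lambda\,\mathrm{Id}$ and take $C_0\ge2C_1$. Lemma 1 gives $\|M\|\le2\mu m$ and

$$F(Y)\le\mu\langle P,Y\rangle^2-\frac\lambda2\|Y\|_F^2.$$

This proves the second part of (A).

For (B), write $MR=TP-TX_0-\lambda R$. The entry $(TP)_{uu}$ is a sum of $m-1$ independent scores under $\nu$. For $v\ne u$,

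$$(TP)_{uv}=\sum_{u'\in[m]\setminus\{u,v\}}k(x_{uu'},y_{vu'}).$$

All the vertex pairs in this sum are distinct, so its terms are independent scores under $\nu_0$. By Bernstein's inequality and a union bound, whp every entry of $TP$ is within $C\sqrt{mn}$ of the corresponding entry of $\mu mP$.

Since $\|X_0\|_F\le1$ and $\langle P,X_0\rangle\le1$, Lemma 1 bounds every entry of $TX_0$ by $C\sqrt{mn}$. Therefore, for an absolute constant $C_2$,

$$(MR)_{uu}-(MR)_{uv}\ge\mu m-\lambda-C_2\sqrt{mn}\ge\mu m/4,$$

provided $C_0\ge2C_2$. This gives (B). Averaging over $v$ and summing over $u$ gives $F(R)\ge(1-1/n)\mu m^2/4\ge\mu m^2/8$, which is the first part of (A). ∎

### A.4 Proof of Proposition 3

Put $K=C_1+1$ and $c_0=1/(40K^2)$. By Lemma 1, whp $\|T\|\le K\sqrt{mn}$. We also have $\operatorname{tr}T=0$ and $\operatorname{tr}T^2=4\sum_{e,e'}k(x_e,y_{e'})^2$.

Restrict $e$ to half of the template pairs, and $e'$ to all the other pairs. The two samples are then independent. The average of $k^2$ over them has mean one, and admissibility bounds its variance by $O(1/m)$. Hence whp $\operatorname{tr}T^2\ge m^2n^2/5$.

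The eigenvalues of $T/\sqrt{mn}$ thus lie in $[-K,K]$, with mean zero and mean square at least $1/5$. Their positive parts have mean at least $1/(10K)$. So a fraction at least $2c_0$ of them exceed $1/(20K)\ge2c_0$.

If $P$ is stationary, testing against $X_0$ gives $\lambda\|R\|_F^2\le\langle R,TR\rangle$. By Chebyshev's inequality, whp

$$\langle P,TP\rangle=2\sum_ek(x_e,y_e)=\mu m(m-1)+o(m\sqrt{mn}).$$

Replacing $P$ by $R$ changes this by at most $3\sqrt m\,\|T\|$. Hence $\lambda\le(c_0+o(1))\sqrt{mn}$.

Finally, $V$ has codimension at most $m+n=o(mn)$, so eigenvalue interlacing completes the proof. ∎

### A.5 A spectral gap from two layers

A matrix that nearly commutes with the first layer is nearly block diagonal in that layer's eigenbasis. We show that a traceless matrix of this kind cannot nearly commute with the second layer.

Let $A$ be symmetric, with zero diagonal and independent uniform signs above it. Fix an orthonormal basis and $\delta\in(0,1)$, and put $J=\lceil14/\delta\rceil$.

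Call $Y$ a *block matrix* if, in this basis, it is supported on $\bigcup_{a\le J}I_a\times I'_a$. Here $(I_a)$ and $(I'_a)$ are any two partitions of $[n]$ into possibly empty sets of size at most $\delta n$. Write $[A,Y]=AY-YA$.

**Lemma 2.** *For a sufficiently small absolute constant $\delta$, whp every block matrix $Y$ satisfies*

$$\|[A,Y]\|_F^2\ge n\|Y\|_F^2-2(\operatorname{tr}Y)^2.$$

*The probability bound does not depend on the basis.*

*Proof.* We have $\sum_eZ_e^2=(n-1)I$ and $\sum_e\langle Y,Z_eYZ_e\rangle\le(\operatorname{tr}Y)^2+\|Y\|_F^2$. Hence

$$\mathbb E\|[A,Y]\|_F^2\ge2(n-2)\|Y\|_F^2-2(\operatorname{tr}Y)^2.$$

The deviation from the mean is $\sum_{e\ne e'}A_eA_{e'}\langle[Z_e,Y],[Z_{e'},Y]\rangle$. It suffices to show that the supremum of its absolute value, over block matrices with $\|Y\|_F=1$, is whp at most $n/2$.

**Reduction to Gaussians.** Decouple as in Lemma 1. Next let $G$ have independent standard Gaussian entries. The conditional expectation of $G+G^T$, given the signs of its off-diagonal entries, is a constant multiple of a copy of $A$.

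By Jensen's inequality and the triangle inequality, the $L^{2p}$ norm of our supremum is therefore at most a constant times that of

$$\sup_Y\big|\langle[G,Y],[G',Y]\rangle\big|,\tag{10}$$

where $G'$ is an independent copy of $G$. By rotation invariance we may now use the standard basis.

Let $\Delta(\cdot)$ be the largest norm of a submatrix with at most $\delta n$ rows and columns, and put $\ell=\log(e/\delta)$. There are at most $e^{2\delta\ell n}$ such submatrices. The Gaussian norm bound and a union bound give

$$\|\Delta(G')\|_{L^{2p}}\le C\sqrt{\delta\ell n},\qquad\|\Delta(G^TG')\|_{L^{2p}}\le Cn\sqrt{\delta\ell}.$$

For the second estimate, condition on $G$. Each submatrix is then distributed as a standard Gaussian matrix of the same size, multiplied by a matrix of norm at most $\|G\|$.

**Same-side terms.** The matrix $YY^T$ is block diagonal with trace one, so $|\langle GY,G'Y\rangle|\le\Delta(G^TG')$. The term $\langle YG,YG'\rangle$ is bounded in the same way.

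**Cross terms.** Fix the partitions. Let $G_{ab}$ be the $I_a\times I_b$ block of $G$, and let $G'_{ab}$ be the $I'_a\times I'_b$ block of $G'$. Then $\langle GY,YG'\rangle$ is the quadratic form of the operator $\mathcal T$ with blocks $G_{ab}\otimes G'_{ab}$.

Condition on $G'$ and expand $\operatorname{tr}(\mathcal T\mathcal T^T)^p$ over block indices. Each term is a trace of blocks of $G$ times a trace of blocks of $G'$. The first factor has nonnegative expectation, since it is a sum of monomials in independent centered Gaussians. The second has modulus at most $n\Delta(G')^{2p}$. Thus

$$\mathbb E_G\operatorname{tr}(\mathcal T\mathcal T^T)^p\le n\,\Delta(G')^{2p}\,\mathbb E\operatorname{tr}(GG^T)^p,$$

and so $\mathbb E_G\|\mathcal T\|\le C\sqrt n\,\Delta(G')$.

The operator $\mathcal T$ is linear in $G$, and $\|\mathcal T\|\le\Delta(G')\|G\|_F$. Its norm is therefore $\Delta(G')$-Lipschitz in $G$. Apply Gaussian concentration and a union bound over the at most $J^{2n}$ pairs of partitions. The conditional $L^{2p}$ norm of $\max\|\mathcal T\|$ is at most $C\Delta(G')\sqrt{n\log J}$. The other cross term is handled by exchanging $G$ and $G'$.

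Altogether, (10) has $L^{2p}$ norm at most $Cn\sqrt\delta\,\ell$. Choose $\delta$ small and apply Markov's inequality. ∎

Fix this $\delta$, and put $h=\delta/2$ and $\gamma_0=(h/400)^2$.

**Lemma 3.** *Suppose the conclusion of Lemma 2 holds and $\|A\|\le3\sqrt n$. Let $D$ and $D'$ be diagonal in the chosen basis, with norms at most $3\sqrt n$. Suppose each has at most $\delta n$ eigenvalues in every interval of length $h\sqrt n$. Then every traceless $Y$ satisfies*

$$\|DY-YD'\|_F^2+\|[A,Y]\|_F^2\ge\gamma_0n\|Y\|_F^2.$$

*Proof.* Let $\|Y\|_F=1$. We may assume $\|DY-YD'\|_F\le h\sqrt n/400$.

Cut the real line into cells of length $h\sqrt n$, with a uniformly random shift. Obtain $Y'$ from $Y$ by keeping the entries $(j,l)$ for which $D_{jj}$ and $D'_{ll}$ share a cell. The two spectra meet at most $J$ cells, so $Y'$ is a block matrix. By Cauchy–Schwarz,

$$\mathbb E\|Y-Y'\|_F^2\le\sum_{j,l}Y_{jl}^2\frac{|D_{jj}-D'_{ll}|}{h\sqrt n}\le\frac{\|DY-YD'\|_F}{h\sqrt n}\le\frac1{400}.$$

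Choose a shift with $\|Y-Y'\|_F\le1/20$. Then $\|Y'\|_F^2\ge399/400$ and $|\operatorname{tr}Y'|\le\sqrt n/20$. Lemma 2 gives $\|[A,Y']\|_F\ge0.99\sqrt n$. Therefore

$$\|[A,Y]\|_F\ge0.99\sqrt n-2\|A\|/20\ge\sqrt n/2.\qquad∎$$

### A.6 Proofs of Theorems 2 and 3

Set $\lambda_0=\gamma_0/16$, $\eta=\lambda_0/1000$ and $\varepsilon_0=\eta/98$. Write $\Psi(Y)=\sum_i\|A_iY-YB_i\|_F^2$.

By (4), whp each sign matrix has norm at most $3\sqrt n$, and aligned sign matrices differ in norm by at most $7\sqrt{\varepsilon_0n}$. The degree layers have norm at most $\sqrt n$. So in both theorems $\|M\|\le73n$.

**The gap.** For Theorem 2, condition on $A_1$ and use its eigenbasis. Apply Lemma 3 with $A=A_2$ and $D=D'=A_1$. The eigenvalue hypothesis holds whp by the semicircle law.

For Theorem 3, use the standard basis, with $D=A_1$ and $D'=B_1$. These depend on $A$, which is allowed because Lemma 2 covers all partitions at once. Two degrees share only one edge. So the central limit theorem and Chebyshev's inequality show that the empirical laws of the diagonals of $A_1/\sqrt n$ and $B_1/\sqrt n$ tend in probability to the uniform law on $[0,1]$. This gives the eigenvalue hypothesis.

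Replacing the right-hand sign matrices by their noisy copies changes the square root of the form in Lemma 3 by at most $10\sqrt{\varepsilon_0n}\,\|Y\|_F$. In both theorems, therefore,

$$\Psi(Y)\ge4\lambda_0n\|Y\|_F^2\quad\text{when }\operatorname{tr}Y=0.$$

Each layer also has $\|A_i-B_i\|_F^2\le49\varepsilon_0n^2$. For the degree layer this follows from $\|A_1-B_1\|_F\le\|(A-B)\mathbf 1\|_2$. Hence $\Psi(I)\le\eta n^2$.

**Condition (A).** Write $Y=aI+Y'$ with $Y'$ traceless. Since $\Psi(Y')\le2\Psi(Y)+2a^2\Psi(I)$,

$$F(Y)\le(\lambda_0+\eta)(\operatorname{tr}Y)^2-\lambda_0n\|Y'\|_F^2.\tag{11}$$

Since $\Psi(X_0)=O(n)$, for large $n$ we also have

$$F(R)\ge(\lambda_0-2\eta)n^2.\tag{12}$$

Together these give (A) with $\Lambda=73n$ and $\kappa=\lambda_0/146$.

**Condition (B) in Theorem 2.** Here

$$MY=\lambda_0nY-\sum_i(A_i^2Y-2A_iYB_i+YB_i^2).$$

The $u$th diagonal entry of $A_i^2-2A_iB_i+B_i^2$ is the squared norm of row $u$ of $A_i-B_i$, which is at most $49\varepsilon_0n$.

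By Hoeffding's inequality, whp all off-diagonal entries of $A_i^2$, $A_iB_i$ and $B_i^2$ are $O(\sqrt{n\log n})$. The same holds for all entries of $A_i\mathbf 1$ and $B_i\mathbf 1$, and hence for all entries of $MX_0$. Therefore

$$(MR)_{uu}-(MR)_{uv}\ge(\lambda_0-\eta)n-O(\sqrt{n\log n})\ge\lambda_0n/2=\kappa\Lambda.$$

Propositions 1 and 2 now give Theorem 2.

**Rounding in Theorem 3.** By Proposition 2, whp the output lies in $\mathcal D_+$ and has $f(X)\ge0.99F(R)$. Then (11) and (12) give $\operatorname{tr}X\ge0.99n$.

The absolute values of the entries of $X-I$ thus sum to at most $0.02n$. So every entry of $AXB$ is within $0.02n$ of the corresponding entry of $AB$. Whp the diagonal entries of $AB$ exceed $0.9n$, and its other entries are $O(\sqrt{n\log n})$. Every row of $AXB$ is therefore maximized on the diagonal. ∎
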